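# A Dichotomy for Minimum-Cost Flows Over Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a minimum-cost flow over time can be computed exactly in polynomial time, for every time horizon and flow value, if the capacities are small and either the costs or the transit times are small. With large capacities the problem is #P-hard even if all costs and transit times are 0 or 1. Together with known results, this decides for every choice of unary or binary encoding of the data whether the problem is polynomial or NP-hard.

## 1 Introduction

Vehicles, goods and evacuees need time to move, so a routing plan must say when each link is used. Flows over time are the standard model for such plans; see [9] for a survey. The planning horizon is a single number in the input, so an efficient algorithm cannot inspect every time step.

**Maximum Flows Over Time.** A network $\mathcal N$ consists of a directed graph $(V,A)$, a source $s$, a sink $t$, capacities $u\in\mathbb Z_+^A$ and transit times $\tau\in\mathbb Z_+^A$. For a horizon $T\in\mathbb Z_+$, the *time-expanded network* has nodes $v^\theta$ for $0\le\theta<T$. For every arc $a=(v,w)$ and $0\le\theta<T-\tau(a)$ it has an arc $a^\theta=(v^\theta,w^{\theta+\tau(a)})$ of capacity $u(a)$. A *flow over time* $f$ is a flow in this network from the copies of $s$ to the copies of $t$. We write $f(a,\theta)$ for the flow on $a^\theta$ and $|f|$ for the value. Ford and Fulkerson [3] proved that

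$$\max_f |f|=\max\{\,T|x|-\tau(x): x\text{ is a static }s\text{-}t\text{ flow in }\mathcal N\,\}.\tag{1}$$

**Minimum-Cost Flows Over Time.** Given also costs $c\in\mathbb Z_+^A$ and a value $D\in\mathbb Q_+$, we seek a flow over time of value $D$ that minimizes $c(f)=\sum_{a,\theta}c(a)f(a,\theta)$. Time expansion solves this problem in time polynomial in $T$.

Klinz and Woeginger [6] proved that the problem is NP-hard. Already for $u\equiv1$ and $D=1$ it is the constrained shortest path problem. Kamiyama [5] recently proved PP-hardness on a fixed graph with unit capacities. Both results use large transit times together with large costs. Fleischer and Skutella [2] gave an approximation scheme that stretches the horizon. They also showed that waiting at nodes never saves cost, so we lose nothing by excluding it. Exact polynomial algorithms are known for certain series-parallel networks [6] and for the variant in which cost takes priority over the horizon [10].

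Two earlier papers study long horizons. Orlin [7] minimizes the average cost over an infinite horizon, where the initial and final phases do not matter. Schlöter and Weismantel [8] consider the maximum value $D$ and a horizon beyond a threshold that is polynomial in the magnitudes of $u$, $\tau$ and $c$. They obtain an optimal flow that is *repeated*, that is, constant in time outside an initial and a final phase. Their bound on the length of these phases is polynomial only if all three kinds of numbers are small.

**Our Contribution.** We determine which numbers have to be small for the horizon to be harmless. Let $u_{\max}$, $\tau_{\max}$ and $c_{\max}$ be the largest capacity, transit time and cost.

**Theorem 1.** *The minimum cost of a flow over time with value $D$ and horizon $T$ can be computed in time polynomial in the binary input length, in $\min\{u_{\max},D\}$ and in $\min\{\tau_{\max},c_{\max}\}$. Within the same time bound one can evaluate a fixed optimal flow $f$ at any given pair $(a,\theta)$.*

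**Theorem 2.** *Computing the minimum cost of a maximum flow over time is #P-hard, even on acyclic networks with $\tau,c\in\{0,1\}^A$.*

Call a number *small* if it is polynomially bounded. For binary $T$ and $D$ we obtain the following picture.

| Capacities | Transit times | Costs | Complexity |
|---|---|---|---|
| small | small | arbitrary | polynomial (Theorem 1) |
| small | arbitrary | small | polynomial (Theorem 1) |
| 1 | arbitrary | arbitrary | NP-hard [6], even for $D=1$ |
| arbitrary | 0 or 1 | 0 or 1 | #P-hard (Theorem 2) |

This is a complete classification. Encode any subset of $T,D,u,\tau,c$ in unary. The problem is polynomial if the subset contains $T$, or if it meets both $\{u,D\}$ and $\{\tau,c\}$. In all other cases it is NP-hard.

Behind Theorem 1 is a structure theorem. It holds for all horizons and values, and its bounds do not involve the costs.

**Theorem 3.** *Let $W=\sum_a u(a)(\tau(a)+1)$. Every feasible instance has an optimal flow that is a convex combination of two integral flows. Outside the first and last $O(W^{14})$ time steps, each of the two is a sum of $O(W)$ functions that are periodic in time with periods $O(W)$.*

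For values below the maximum, "periodic" cannot be replaced by "repeated" (Example 1). We have not tried to optimize exponents. The proof of Theorem 1 has two main ingredients.

1. If capacities and transit times are small, an optimal flow needs only polynomially many long routes, which we call *lanes*. They come from a parametric static problem. The joint period of the lanes can be exponential. We show that a shortest augmenting path nevertheless never has to wait for their phases to align (Lemma 10).
2. Once the flow value is replaced by a price, time and cost are interchangeable (Lemma 4). Thus small costs are as good as small transit times.

The idea of projecting residual walks to the static network and lifting cycles back is taken from [8], although we use no result of that paper. Periodic flows built from static circulations appear in [7].

## 2 Preliminaries

Graphs may have loops and parallel arcs. Paths and cycles are simple. An *undirected cycle* uses distinct arcs, each in either direction. A backward arc has the negated cost and transit time.

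A potential $d$ with values in $\mathbb R\cup\{\infty\}$ is *feasible* if $d(z)\le d(y)+c(e)$ for every arc $e=(y,z)$. The arc is *tight* if equality holds with finite values. A flow has minimum cost for its supplies exactly if its residual network has no negative cycle, and augmenting along a shortest path preserves this property [1].

**The Time-Expanded Network and Prices.** For a price $\lambda$, let

$$\Phi(\tau,T;c,\lambda)=\max_f\big(\lambda|f|-c(f)\big),$$

where $f$ ranges over the flows over time with transit times $\tau$ and horizon $T$. For the given instance we write $\Phi(\lambda)$.

**Lemma 4.** *For all $T,\lambda\in\mathbb Z_+$ we have $\Phi(\tau,T;c,\lambda)=\Phi(c,\lambda;\tau,T)$.*

*Proof.* Add a super-source and a super-sink to the time-expanded network. Apply (1) to this network, with $c$ as transit times and $\lambda$ as horizon. This shows that $\Phi(\tau,T;c,\lambda)$ is the maximum flow value from the copies of $s$ to the copies of $t$ in the following network. Its nodes are the triples $(v,\theta,k)$ with $0\le\theta<T$ and $0\le k<\lambda$. An arc $a=(v,w)$ joins $(v,\theta,k)$ to $(w,\theta+\tau(a),k+c(a))$ with capacity $u(a)$. This description is symmetric in $(\tau,T)$ and $(c,\lambda)$. ∎

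**Strips.** A *pattern* $G$ is a directed graph with unit capacities, integer costs of either sign, and transit times in $\{-1,0,1\}$. Let $\hat G$ be its expansion over all layers $\theta\in\mathbb Z$. A circulation $x$ in $G$ lifts to a circulation $\hat x$ in $\hat G$ that is constant in time. For $y=v^\theta$ put $\theta(y)=\theta$ and $y+\delta=v^{\theta+\delta}$. We write $y'\equiv y\pmod q$ if $y'=y+\delta$ for a multiple $\delta$ of $q$.

A *window* $I$ is a finite interval of layers, and the induced subgraph $\hat G[I]$ is a *strip*. The *depth* of a node is the distance from its layer to the nearer end of $I$.

A *strip network* consists of disjoint strips, further *explicit* nodes, explicit unit-capacity arcs with integer costs, and integer supplies $b$. Explicit arcs and nonzero supplies occur only at explicit nodes and at nodes of depth 0. The *size* is the least $m\ge2$ that bounds $\|b\|_1$, the numbers of explicit nodes and arcs, and the total numbers of pattern nodes and arcs. Sections 3 to 5 prove the following theorem.

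**Theorem 5.** *In a strip network one can compute an integral minimum-cost flow, or detect infeasibility, in time polynomial in $m$ and in the encoding length of the costs and windows. Every directed cycle in the support of this flow has negative cost. Beyond depth $O(m^{14})$, the flow in each strip is the sum of a function constant in time and at most $m$ periodic functions with periods at most $m$.*

We first perturb the costs. Let $\Gamma=2m+1$ and $M=\Gamma^{m+1}(N+1)$, where $N$ is the total number of arcs of the strip network. Give the $l$-th pattern arc $a$ the cost $Mc(a)+\Gamma^l$, and give each explicit arc $a$ the cost $Mc(a)+1$. The perturbations are positive and sum to less than $M$. An optimal flow for the new costs is therefore optimal for the old ones, and each directed cycle in its support has negative old cost.

Through Section 5, $c$ denotes the new costs. They are *generic*: every undirected cycle $B$ of a pattern has $c(B)\ne0$, and undirected cycles with different arc sets and nonzero transit times have different ratios $c(B)/\tau(B)$. To see this, consider $c(B)$ or $\tau(B')c(B)-\tau(B)c(B')$. Modulo $M$, each is a nontrivial combination of $\Gamma,\dots,\Gamma^m$ with integer coefficients of absolute value below $\Gamma$. Such a combination is nonzero and smaller than $M$ in absolute value.

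**Lanes.** Fix a pattern $G$, and minimize $c(x)-\rho\tau(x)$ over its circulations. For each $\rho$, at most one undirected cycle has zero cost under $c-\rho\tau$, and its transit time is nonzero. Two distinct optimal integral circulations differ by exactly this cycle. Hence there are numbers

$$-\infty=\rho_0<\rho_1<\dots<\rho_r<\rho_{r+1}=\infty$$

and integral circulations $x_0,\dots,x_r$ such that $x_j$ is optimal between $\rho_j$ and $\rho_{j+1}$. The difference $B_j=x_j-x_{j-1}$ is a residual cycle of $x_{j-1}$ with $\tau(B_j)>0$ and $c(B_j)=\rho_j\tau(B_j)$. Moreover, $r\le\sum_j\tau(B_j)\le m$. These objects can be found by solving the linear programs $\min\{c(x):\tau(x)=w\}$ for the integers $|w|\le m$.

For $1\le j\le r$, let $G_j$ be the union of the residual graphs of $x_{j-1}$ and $x_j$. It is the residual graph of their average. Under $c-\rho_j\tau$, each of its cycles that uses an arc outside $B_j$ and its reverse has positive cost. So there is $p_j\in\mathbb R^{V(G)}$ such that

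$$c_j(e)=c(e)-\rho_j\tau(e)+p_j(\operatorname{tail}e)-p_j(\operatorname{head}e)$$

is zero on $B_j$ and its reverse, and positive on all other arcs of $G_j$. (Lower the cost of the other arcs slightly and take a feasible potential.) After lifting, $c_j$ is the reduced cost for the potential $\pi_j(v^\theta)=\rho_j\theta+p_j(v)$.

The copies of the arcs of $B_j$ form $\tau(B_j)$ node-disjoint two-way infinite paths. These are the *lanes of index $j$*. Each is invariant under the shift by $\tau(B_j)$, its *period*. Two lanes *meet* if they share a node. Since $B_j$ has at most $m$ arcs, we have the following.

**Observation 1.** *Along a lane, the layer never drops by $m$ or more. If two lanes meet, their common nodes are invariant under the shift by the product of their periods. In particular, any $m^2$ consecutive nodes of one lane include a node of the other.*

A set $S$ of lanes is *closed* if, with each lane, it contains all lanes of smaller index that meet it. For closed $S$ put

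$$f_S=\hat x_0+\sum_{\ell\in S}\chi^\ell,$$

where $\chi^\ell$ is the signed incidence vector of $\ell$. For a node $y$, let $\alpha(y)$ be the largest index of a lane in $S$ through $y$, or $0$ if there is none. Let $\beta(y)$ be the smallest index of a lane outside $S$ through $y$, or $r+1$ if there is none. Closedness gives $\alpha(y)<\beta(y)$.

**Lemma 6.** *If $\alpha(y)\le i<\beta(y)$, then $f_S=\hat x_i$ on all arcs at $y$. Hence $f_S$ is a feasible circulation. If $1\le j\le r$ and $\alpha(y)\le j\le\beta(y)$, then every residual arc of $f_S$ at $y$ is a copy of an arc of $G_j$.*

*Proof.* The circulation $\hat x_i$ is $\hat x_0$ plus all lanes of index at most $i$. Among the lanes through $y$, these are exactly the ones in $S$. For the last claim, one of $i=j-1$ and $i=j$ is admissible. ∎

Let $R$ be the residual graph of $f_S$. A lane outside $S$ is *open* if it meets no lane outside $S$ of smaller index. By Lemma 6 it is then a path in $R$. A lane in $S$ is *open* if it meets no lane in $S$ of larger index. Its reverse is then a path in $R$.

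**Remark 1.** The setting has two symmetries. Both map $v^\theta$ to $v^{-\theta}$.

(i) Negate all transit times. This negates the $\rho_j$, reverses their order, reverses the lanes and replaces $S$ by its complement. It preserves $f_S$ and $R$, and exchanges the roles of $\alpha$ and $\beta$.

(ii) Reverse all arcs, keeping their transit times and costs, and negate all potentials. This preserves the $\rho_j$, $\alpha$ and $\beta$, and reverses all paths of $R$.

## 3 The Transfer and Slope Lemma

Fix a closed set $S$, a window $I$ and a feasible potential $d$ on $R[I]$. Put $\psi_j=d-\pi_j$. Feasibility then reads $\psi_j(z)\le\psi_j(y)+c_j(e)$ for $e=(y,z)$ in $R[I]$.

A shifted copy of a residual walk need not be residual. The next two lemmas show that, as far as $d$ is concerned, almost all shifted copies behave as if they were.

**Lemma 7.** *Let $e$ be an arc of $G_j$ and $h\in\mathbb R$. At most $2m$ copies $(y,z)$ of $e$ within $I$ satisfy $\psi_j(y)\le h$ and $\psi_j(z)>h+c_j(e)$.*

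*Proof.* Choose $x\in\{x_{j-1},x_j\}$ for which $e$ is residual. The difference $f_S-\hat x$ is a set $F$ of residual arcs of $\hat x$, with equal in-degree and out-degree at every node. The reverse of each arc of $F$ lies in $R$. As $c_j\ge0$ on $F$, the function $\psi_j$ does not decrease along arcs of $F$ within $I$.

Let $X$ be the finite set of nodes in $I$ with $\psi_j\le h$. An arc of $F$ can enter $X$ only from outside $I$, and there are at most $2m$ such arcs. So at most $2m$ arcs of $F$ leave $X$. A copy of $e$ as in the statement violates feasibility and is therefore not in $R$. Hence it lies in $F$, and it leaves $X$. ∎

**Lemma 8 (Transfer Lemma).** *Let $Q$ be a $y$-$z$ walk made of copies of arcs of $G_j$. Let $q\ge1$, and let $J\subseteq I$ be a window. Suppose that all but $K$ nodes $y'\equiv y\pmod q$ in $J$ satisfy $\psi_j(y')\le h$. Then all but $K+2m^2q$ nodes $z'\equiv z\pmod q$ in $J$ satisfy $\psi_j(z')\le h+c_j(Q)$.*

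*Proof.* Project $Q$ to $G_j$ and repeatedly delete closed subwalks whose transit time is divisible by $q$. The resulting walk $Q_0$ has at most $mq-1$ arcs, and $c_j(Q_0)\le c_j(Q)$.

For each $z'\equiv z$ in $J$, consider the lifting of $Q_0$ that ends in $z'$. These liftings start in distinct nodes $y'\equiv y$. At most $2m$ of them leave $J$, and at most $K$ of the others start with $\psi_j>h$. Now apply Lemma 7 to each arc of $Q_0$ in turn, with $h$ increased by the reduced cost of the preceding arcs. Each application discards at most $2m$ liftings. ∎

**Lemma 9 (Slope Lemma).** *Let $d$ be finite and let $y$ have depth at least $m^3$. Fix a sign and one of the two inequalities in*

$$\rho_{\alpha(y)}\ \le\ \frac{d(y+\delta)-d(y)}{\delta}\ \le\ \rho_{\beta(y)}.$$

*There is $p\in\{1,\dots,m\}$ such that this inequality holds for all but $3m^4$ of the multiples $\delta$ of $p$ that have this sign and keep $y+\delta$ in $I$.*

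*Proof.* By Remark 1 it suffices to prove the upper bound for $\delta>0$. We may assume $\beta(y)\le r$.

Starting at $y_0=y$, always follow the lane of index $\beta(y_i)$ through the current node $y_i$. Stop at the first node $y_l$ where this lane is open. By Lemma 6 the walk lies in $R$. The value of $\beta$ never increases along it. By Observation 1 it drops within $m^2$ steps unless the current lane is open. Thus $l\le(m-1)m^2$.

Let $p$ be the period of the final lane. Discard the at most $m^3$ values of $\delta$ for which $y+\delta$ has depth below $m^3$. For the other values, all nodes used below lie in $I$.

Let $\gamma_i$ be $d(y)$ plus the cost of the walk up to $y_i$. We show by downward induction on $i$ that

$$d(y_i+\delta)\le\gamma_i+\rho_{\beta(y_i)}\delta\tag{2}$$

holds with at most $2m(l-i)$ further exceptions. For $i=l$, apply feasibility along the walk and then along the open lane from $y_l$ to $y_l+\delta$.

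For the step, let $j=\beta(y_{i-1})\ge\beta(y_i)$. Since $\delta>0$, inequality (2) gives $\psi_j(y_i+\delta)\le h$, where

$$h=\gamma_i-\pi_j(y_i)=\gamma_{i-1}-\pi_j(y_{i-1}).$$

The backward arc $(y_i,y_{i-1})$ is a copy of an arc of $G_j$ with reduced cost zero. By Lemma 7, $\psi_j(y_{i-1}+\delta)\le h$ holds with at most $2m$ more exceptions. This is (2) for $i-1$.

The case $i=0$ proves the lemma, because $2ml+m^3\le3m^4$. ∎

## 4 Overview of a Construction

We run the successive shortest path algorithm. In each strip we maintain a window on which the current flow equals $f_S$ for a closed set $S$. Outside the windows the flow is stored explicitly. Put

$$\Delta_0=9m^6,\qquad \Delta=\Delta_0+64m^{13}.$$

The *core* of a window consists of its nodes of depth greater than $\Delta$. The *passage* of an open lane is its minimal subpath containing all its arcs at core nodes, directed as in $R$.

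**Lemma 10 (Straightening Lemma).** *Suppose that $I$ has at least $3\Delta$ layers and that $R[I]$ has no negative cycle. Let $P$ be a path in $R[I]$ between nodes of depth 0. Then $R[I]$ contains a walk with the same ends and no larger cost that consists of passages and of arcs with no end in the core.*

So the core can be replaced by one arc per open lane. Each augmentation shortens the window by an additive polynomial amount, and there are only $O(m)$ augmentations.

> **Construction 1.**
>
> *Step 1.* In every strip, take the whole strip as the window, $S=\emptyset$, and the flow $\hat x_0$. Choose $\rho$ for which $x_0$ is optimal, and a feasible potential of the form $\rho\theta+p(v)$. Give the explicit nodes potential 0. Saturate exactly those explicit arcs that have negative reduced cost.
>
> *Step 2.* While some node has an excess:
>
> (a) Drop every window with fewer than $3\Delta$ layers and store its flow explicitly.
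>
> (b) Form a graph $H$ from the residual network by deleting all cores and adding one arc for each passage, with the same ends and cost.
>
> (c) Find a shortest path in $H$ from the node with an excess to a node with a deficit. If there is none, report infeasibility.
>
> (d) Expand the passages, delete closed subwalks, and augment by one unit along the resulting path.
>
> (e) Shrink each window to its layers of depth greater than $\Delta+m$. Flip the membership in $S$ of each lane that the path uses there.

## 5 Analysis of the Construction

We first prove Lemma 10. We may assume that $P$ is a shortest path in $R[I]$. Let $d$ be the pointwise minimum of the distance from the start of $P$ and a sufficiently large finite feasible potential. Then $d$ is finite and feasible, and all arcs of $P$ are tight. A subpath of $P$ is *deep* if all its nodes have depth at least $\Delta_0$.

### 5.1 A Common Slope for a Deep Subpath

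**Lemma 11.** *If $Q$ is deep, then $\alpha(z)\le\beta(y)$ for all nodes $y,z$ of $Q$.*

*Proof.* Otherwise choose $y,z$ with $j:=\beta(y)<\alpha(z)$, as close together on $Q$ as possible. By Remark 1(i) we may assume that $y$ precedes $z$. By minimality, each node $w\ne z$ of $Q[y,z]$ has $\alpha(w)\le j\le\beta(w)$. So $Q[y,z]$ consists of copies of arcs of $G_j$, by Lemma 6.

Let $J$ consist of the layers of $I$ later than both $y$ and $z$. Apply the Slope Lemma with $\delta>0$, taking the upper bound at $y$ and the lower bound at $z$. Let $q\le m^2$ be the product of the two numbers $p$. All congruences below are modulo $q$.

All but $3m^4$ nodes $y'\equiv y$ in $J$ have $\psi_j(y')\le\psi_j(y)$. By the Transfer Lemma and tightness, all but $5m^4$ nodes $z'\equiv z$ in $J$ satisfy

$$\psi_j(z')\le\psi_j(y)+c_j(Q[y,z])=\psi_j(z).$$

On the other hand $\rho_{\alpha(z)}>\rho_j$, so all but $3m^4$ of them satisfy $\psi_j(z')>\psi_j(z)$. But $J$ contains at least $9m^4$ nodes $z'\equiv z$, a contradiction. ∎

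Let $Q$ be deep, and suppose that $j=\min_Q\beta$ is at most $r$. Lemmas 6 and 11 show that $Q$ consists of copies of arcs of $G_j$. Hence $\psi_j$ does not decrease along $Q$. A subpath with at least one arc on which $\psi_j$ is constant follows a single lane of index $j$. By Lemma 6 it runs forward if this lane is outside $S$, and backward otherwise.

### 5.2 Bounding the Number of Breaks

A *forward crossing* is a deep subpath $Q$ from a layer $\theta_1$ to a layer $\theta_2\ge\theta_1+m$ that stays between these layers. For such a path, $j=\min_Q\beta$ is at most $r$. Otherwise $Q$ would project into the residual graph of $x_r$. That graph has no cycle of positive transit time, so its walks have transit time below $m$.

Let $z_\theta$ be the first node of $Q$ in layer $\theta$. We call $\theta$ a *break* if $\psi_j(z_\theta)<\psi_j(z_{\theta+1})$.

**Lemma 12.** *A forward crossing has fewer than $8m^7$ breaks. If $\theta'\ge\theta+m^2$ and there is no break in $[\theta,\theta')$, then $Q[z_\theta,z_{\theta'}]$ runs along an open lane of index $j$ outside $S$.*

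*Proof.* Among the nodes of $Q$ with $\beta=j$, let $y$ be one in the latest layer. Let $Y$ be the set of nodes of $Q$ from $y$ onward that lie in layers at least $\theta(y)$. We claim that $\psi_j$ takes at most $5m^6$ values on $Y$.

Take $p$ from the upper bound of the Slope Lemma at $y$ with $\delta>0$. Split $Y$ into at most $m^2$ classes modulo $p$, and let $z$ be the first node of a class. Apply the Transfer Lemma to $Q[y,z]$ and the layers from $\theta(y)$ on. All but $3m^4+2m^3\le4m^4$ nodes $z'$ of the class satisfy $\psi_j(z')\le\psi_j(z)$, and hence $\psi_j(z')=\psi_j(z)$. This proves the claim.

By Remark 1(ii), $\psi_j$ also takes at most $5m^6$ values on the nodes of $Q$ up to $y$ that lie in layers at most $\theta(y)$. These nodes include all $z_\theta$ with $\theta\le\theta(y)$.

Next, for each $\theta\in(\theta(y),\theta_2]$, consider the first node after $y$ in layer $\theta$. If two of these nodes have the same value of $\psi_j$, then $Q$ joins them along a lane of index $j$. By the choice of $y$ this lane is in $S$, so it is traversed backward. By Observation 1 the two layers differ by less than $m$. The claim now gives $\theta_2-\theta(y)\le5m^7$. Altogether $\psi_j(z_\theta)$ takes at most $5m^6+5m^7\le8m^7$ values.

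Finally, a subpath as in the second statement follows a lane of index $j$. It gains at least $m$ layers, so it runs forward and the lane is outside $S$. It has more than $m^2$ nodes, all with $\beta\ge j$. By Observation 1 the lane is open. ∎

By Remark 1, the lemma also holds with last visits in place of first visits. It likewise holds for backward crossings, with index $\max_Q\alpha$ and lanes in $S$.

### 5.3 Proof of Lemma 10

The next lemma allows us to move a change of lanes to another time.

**Lemma 13.** *Let $Q$ be a walk made of copies of arcs of $G_j$, from a node $y$ of a lane $\ell$ to a node $z$ of a lane $\ell'$. Let $J\subseteq I$ be a window with at least $3m^6$ layers. Then $R[J]$ contains a path $Q'$ from a node of $\ell$ to a node of $\ell'$ with $c_j(Q')\le c_j(Q)$.*

*Proof.* Let $\psi(w)$ be the $c_j$-distance in $R[J]$ from the nodes of $\ell$ to $w$. It is well defined because there is no negative cycle. The potential $\psi+\pi_j$ is feasible on $R[J]$, and $\psi\le0$ on $\ell$.

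Apply the Transfer Lemma to this potential with $K=h=0$, where $q\le m^2$ is the product of the two periods. There are at least $3m^4$ nodes $z'\equiv z\pmod q$ in $J$, and all lie on $\ell'$. All but $2m^4$ of them satisfy $\psi(z')\le c_j(Q)$. ∎

*Proof of Lemma 10.* The layers of depth between $\Delta_0$ and $\Delta$ form an early zone and a late zone. Divide each zone into $16m^7$ blocks $[\theta,\theta']$ with $\theta'-\theta=4m^6$. The *middle* of a block is $[\theta+m,\theta'-m]$, which has at least $3m^6$ layers. A *run* is a subpath of $P$ that follows a lane between the two end layers of a block. By Observation 1, a run contains all nodes of its lane in the middle of the block.

We replace each maximal deep subpath $Q$ of $P$ that meets the core. Both ends of $Q$ have depth $\Delta_0$. By Remark 1(i) we may assume that $Q$ starts on the early side. Put $j=\min_Q\beta$. Since $Q$ begins with a forward crossing, $j\le r$. Walks with the same ends can be compared by $c_j$ instead of $c$.

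*Case 1: $Q$ ends on the late side.* Then $Q$ is a forward crossing. By Lemma 12, some early block has a run between first visits. Call its lane $\ell$ and its last node $y$. Likewise, some late block has a run between last visits, on an open lane $\ell'\notin S$ of index $j$. Call its last node $z$. The parts of $Q$ before $y$ and after $z$ avoid the core.

Apply Lemma 13 to $Q[y,z]$ and the middle of the early block. We obtain a path $Q'$ from a node $y'$ of the first run to a node $z'$ of $\ell'$. Replace $Q[y',z]$ by $Q'$ followed by $\ell'[z',z]$. This does not increase the cost, since $c_j$ is zero on $\ell'$ and nonnegative on $Q$. By Observation 1, $\ell'[z',z]$ stays in $I$ and contains the passage of $\ell'$.

*Case 2: $Q$ ends on the early side.* Split $Q$ at a node in its latest layer into a forward and a backward crossing. Use first visits for the former and last visits for the latter. Together they have fewer than $16m^7$ breaks, so some early block has a run of each. Let $y$ be the last node of the forward run and $z$ the first node of the backward run. Again $Q$ avoids the core before $y$ and after $z$.

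Apply Lemma 13 to $Q[y,z]$ and the middle of this block. We obtain a path $Q'$ from a node $y'$ of the first run to a node $z'$ of the second, with

$$c_j(Q')\le c_j(Q[y,z])\le c_j(Q[y',z']).$$

Replacing $Q[y',z']$ by $Q'$ gives a walk that avoids the core. ∎

### 5.4 Final Steps of the Analysis

*Proof of Theorem 5.* We maintain two invariants: there is no negative residual cycle, and on every window the flow equals $f_S$ for a closed set $S$. Both hold after Step 1.

Consider an iteration of Step 2. A path from an excess to a deficit enters and leaves windows only at depth 0. By Lemma 10, $H$ therefore gives the correct distances between such nodes. If no deficit is reachable, the instance is infeasible. Otherwise the path from (c) expands to a shortest residual walk. All its arcs are tight for the distance $d$ from its start.

The lanes of two passages in this walk cannot meet. If they did, they would have different indices $j,j'$. They would also have common core nodes $y$ and $y+\delta$, where $\delta$ is the product of their periods. Tightness would give $\rho_j\delta=d(y+\delta)-d(y)=\rho_{j'}\delta$, a contradiction. In particular, no core node is visited twice.

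By Observation 1, the nodes of a lane of depth greater than $\Delta+m$ lie on a single subpath of core nodes. Deleting closed subwalks keeps or removes this subpath as a whole. On the new window, the new flow thus equals $f_{S'}$, where $S'$ arises from $S$ by flipping pairwise disjoint open lanes.

To see that $S'$ is closed, let $\ell'\in S'$ meet a lane $\ell$ of smaller index. If $\ell'\in S$, then $\ell\in S$ and $\ell$ is not open. If $\ell'\notin S$, then $\ell'$ is open, so $\ell\in S$, and $\ell$ is not flipped because it meets $\ell'$. In both cases $\ell\in S'$. So the invariants are preserved.

The total excess after Step 1 is at most $4m$. Each iteration removes $\Delta+m+1$ layers from both ends of a window. Hence only $O(m^{14})$ layers per strip are ever stored explicitly, and every step takes polynomial time. The final flow is optimal and has the stated form. Its cost can be computed from this description. ∎

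## 6 From Strips to Flows Over Time

Since $c\ge0$, some optimal flow is a sum of path flows of total value $D$. We may therefore truncate all capacities at $\lceil D\rceil$. Replace each arc $a$ by $u(a)$ parallel unit arcs, and put $\mu=\sum_a u(a)$.

Add a new source with $\mu$ unit arcs to the old source, and a new sink with $\mu$ unit arcs from the old sink. These *source arcs* and *sink arcs* have zero cost and zero transit time. We use Theorem 5 in the following form.

**Lemma 14.** *Take a unit-capacity graph with integer costs, nonnegative integer transit times and a node $o$. Expand it over the layers $0,\dots,N$, delete any arcs inside layer $0$ or inside layer $N$, and identify all copies of $o$. In time polynomial in the binary input length and the largest transit time, one can compute*

- *an integral minimum-cost circulation in which all flow cycles avoiding $o$ have negative cost, and*
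- *the residual distance from $o$ to any given node $y$.*

*Proof.* The distance is the minimum cost of a flow with one unit of supply at $o$ and one unit of demand at $y$, minus the minimum cost of a circulation. So both tasks are minimum-cost flow problems.

Subdivide the arcs so that all transit times are 0 or 1, and let $\kappa$ be the resulting number of arcs. Instead of identifying the copies of $o$, give $o$ zero-cost loops: $\kappa+1$ with transit time $1$, and $\kappa+1$ with transit time $-1$. The other arcs carry at most $\kappa$ units between consecutive layers, so the loops can always balance the copies of $o$. Make the layers $0$, $N$ and $\theta(y)$ explicit, and apply Theorem 5. ∎

### 6.1 Prescribing the Value, and Small Transit Times

Feasibility is decided by (1). The minimum cost is a convex piecewise linear function of the value. Its slopes are costs of augmenting paths, so they are integers between $0$ and $\Lambda=T\sum_a c(a)$. Hence $\Phi$ is affine between consecutive integers.

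For $\lambda\in\mathbb Z_+$, let $f_\lambda$ be an integral flow over time that is optimal for both prices $\lambda$ and $\lambda+1$. Let $f_{-1}=0$. The values $|f_\lambda|=\Phi(\lambda+1)-\Phi(\lambda)$ are nondecreasing, and $f_\Lambda$ is a maximum flow.

Binary search finds $\lambda$ with $|f_{\lambda-1}|\le D\le|f_\lambda|$. The convex combination of these two flows that has value $D$ is optimal for the price $\lambda$. It is therefore a minimum-cost flow of value $D$, and its cost is $\lambda D-\Phi(\lambda)$. To prove Theorem 1 it remains to compute $\Phi(\lambda)$ and $f_\lambda$.

Suppose first that $\tau_{\max}\le c_{\max}$. Merge the source and the sink into $o$, give the sink arcs cost $-(\lambda+\frac12)$, and double all costs. Lemma 14 then yields $f_\lambda$, and with it $\Phi(\lambda)$.

This construction is valid for every instance, and its strip network has size $O(W)$ after isolated nodes are removed. So the last statement of Theorem 5 proves Theorem 3.

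**Example 1.** Take arcs $(s,v)$ and $(w,t)$ with $(\tau,c)=(0,0)$. Join $v$ to $w$ by a fast arc with $(\tau,c)=(0,1)$ and a slow arc with $(\tau,c)=(2,0)$. All capacities are 1. Let $T=2n+1$ and $D=2n$.

Even and odd times do not interact. A parity class with $k$ time steps carries $k-1$ units at no cost. It carries $k-1+\varepsilon$ units only if each of its $k$ fast arcs carries at least $\varepsilon$. The odd class is the smaller one. Hence every optimal flow saturates the fast arc at all odd times and leaves it empty at all even times, however large $T$ is.

### 6.2 Small Costs

Now let $c_{\max}<\tau_{\max}$. By Lemma 4, the method above computes $\Phi(\lambda)$ with the roles of time and cost exchanged. This already gives the optimal cost. To recover $f_\lambda$, we read monotone distance labels as points in time, an idea used by Hoppe and Tardos [4] for lexicographically maximum flows.

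The *cost-expanded network* has a node $v_k$ for every non-terminal $v$ and every *level* $k\in\mathbb Z$. One further node $o$ stands for all copies of the source and the sink. An arc $a=(v,w)$ has copies $a_k$ from $v_k$ to $w_{k+c(a)}$. Their *length* is $\tau(a)$, except that sink arcs have length $-T$.

We define subnetworks $E_i$. The network $E_0$ omits the source arcs of levels below $0$ and the sink arcs of levels at least $\lambda$. We obtain $E_1,\dots,E_\mu$ by adding the sink arcs of level $\lambda$ one at a time. We then obtain $E_{\mu+1},\dots,E_{2\mu}$ by deleting the source arcs of level $0$ one at a time. Thus $E_{2\mu}$ is $E_0$ shifted up by one level.

For $0\le i<2\mu$, let $g_i$ be an integral minimum-length circulation of finite support in $E_i$, all of whose flow cycles pass through $o$. It lies in the levels $0,\dots,\lambda$. Let $d_i$ be the residual distance from $o$. A residual path from $o$ cannot reach a negative level or return from a level above $\lambda$. So Lemma 14 computes $g_i$, and evaluates $d_i$ on the levels $0,\dots,\lambda$.

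Extend $E_i,g_i,d_i$ to all $i\in\mathbb Z$ by letting an increase of $i$ by $2\mu$ shift everything up by one level. Lemma 4 gives

$$\operatorname{length}(g_0)=\operatorname{length}(g_{2\mu})=-\Phi(\lambda),\qquad\operatorname{length}(g_\mu)=-\Phi(\lambda+1).\tag{3}$$

Let $e_i$ be the arc in which $E_i$ and $E_{i+1}$ differ, and put $\eta_i=g_{i+1}-g_i$.

**Lemma 15.** *We have $0\le d_i\le d_{i+1}$. If $\eta_i(e)\neq0$, then $d_i\le T$ at both ends of $e$, and $e$ is tight for $d_i$ unless $e=e_i$.*

*Proof.* Consider a node on a flow cycle of $g_i$. The reversed cycle gives a residual path of length at most $T$ from $o$ to this node, and one of length at most $0$ back to $o$. So $0\le d_i\le T$ on the support of $g_i$. Residual arcs of negative length end in this support or in $o$, so $d_i\ge0$ everywhere.

Also, $d_i$ is finite on the support of $g_{i+1}$. To see this, follow a flow cycle of $g_{i+1}$ from $o$. Each of its arcs before the last one is residual for $g_i$ or is used by $g_i$.

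Decompose $\eta_i$ into arc-disjoint cycles. Those avoiding $e_i$ have length zero, by the optimality of $g_i$ and $g_{i+1}$, and hence are tight. At most one cycle uses $e_i$. It consists of a residual path from $o$, followed by the new sink arc or by the reverse of the deleted source arc. This path is a shortest one, since a shorter one would give a better circulation in $E_{i+1}$. So it is tight as well.

It follows that $d_i$ is feasible on every residual arc of $g_{i+1}$ that does not enter $o$. The only arc left to check is the reverse of a new sink arc $(y,o)$ used by $g_{i+1}$. Its cycle has length $d_i(y)-T$, which is at most $0$ because $g_i$ is feasible in $E_{i+1}$.

Therefore $d_i\le d_{i+1}$. In particular, $d_i\le T$ holds on the support of $g_{i+1}$ too. ∎

If $\eta_i(a_k)\ne0$, let $\sigma_i(a_k)$ be the value of $d_i$ at the tail of $a_k$, or at its head if $a$ is a source arc. Define

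$$f(a,\theta)=\sum_{i\in\mathbb Z:\ \eta_i(a_k)\neq0,\ \sigma_i(a_k)\le\theta}\eta_i(a_k).$$

The sum is finite, since $g_i(a_k)=0$ for large $|i|$. By periodicity it does not depend on $k$.

**Lemma 16.** *The function $f$ is an integral flow over time with horizon $T$. It is optimal for both prices $\lambda$ and $\lambda+1$, and it can be evaluated within the time bound of Theorem 1.*

*Proof. Feasibility.* Fix a non-terminal $v$ and a time $\theta$. Let $i^*$ be the least $i$ with $d_i(v_0)>\theta$. We allow $i^*=-\infty$ and put $g_{-\infty}=0$. By Lemma 15 the sums telescope, and

$$f(a,\theta)=g_{i^*}(a_0)\ \text{ if $a$ leaves $v$},\qquad f(a,\theta-\tau(a))=g_{i^*}(a_{-c(a)})\ \text{ if $a$ enters $v$}.$$

Thus $f$ takes values in $\{0,1\}$ and conserves flow. Lemma 15 also gives $0\le\sigma_i(a_k)\le T-\tau(a)$. So $f(a,\theta)=0$ unless $0\le\theta<T-\tau(a)$.

Since $g_i$ vanishes at $v_0$ unless $-2\mu\lambda\le i<2\mu$, a binary search for $i^*$ in this range evaluates $f$.

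*Value.* For a fixed arc $a$, let $\sum^*$ denote summation over all $0\le i<2\mu$ and all $k$ with $\eta_i(a_k)\ne0$. We drop the arguments of $\eta$ and $\sigma$. Put $X(a)=\sum_kg_0(a_k)$. Periodicity and the identity $\sum_{i=0}^{2\mu-1}\eta_i(a_k)=g_0(a_{k-1})-g_0(a_k)$ give

$$\sum\nolimits^*\eta=0,\qquad\sum\nolimits^*\eta k=X(a),\qquad\sum\nolimits^*\eta\sigma=-\sum_\theta f(a,\theta).\tag{4}$$

On a source arc other than $e_i$, tightness gives $\sigma=0$. If the deleted source arc $e_i$ carried flow, then $\eta=-1$ on it, and the proof of Lemma 15 shows that $\sigma=\operatorname{length}(g_{i+1})-\operatorname{length}(g_i)$. If it carried no flow, the two lengths agree. Summing (4) over the source arcs and using (3), we get

$$|f|=\Phi(\lambda+1)-\Phi(\lambda).\tag{5}$$

*Cost.* Give the tail of a changed arc $a_k$ the weight $k\sigma$, and its head the weight $(k+c(a))(\sigma+\tau(a))$. For fixed $i$, all arc ends at a node $v_k\ne o$ have the same weight $k\,d_i(v_k)$. Now sum $\eta$ times the difference of head weight and tail weight. Since $\eta_i$ is a circulation, only the ends at $o$ remain:

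$$\sum_a\sum\nolimits^*\eta\,\big(c(a)\sigma+\tau(a)k+\tau(a)c(a)\big)=\sum_{\text{sink arcs}}\sum\nolimits^*\eta k\sigma-\sum_{\text{source arcs}}\sum\nolimits^*\eta k\sigma.$$

On source arcs we have $k=0$ or $\sigma=0$. On sink arcs we have $k=\lambda$ or $\sigma=T$, and so $k\sigma=kT+\lambda\sigma-\lambda T$. By (4), the identity becomes

$$-c(f)+\sum_a\tau(a)X(a)=T\sum_{\text{sink arcs}}X(a)-\lambda|f|.$$

Thus $\lambda|f|-c(f)=-\operatorname{length}(g_0)=\Phi(\lambda)$. Adding (5) gives optimality for the price $\lambda+1$. ∎

Taking $f_\lambda=f$ completes the proof of Theorem 1.

## 7 Large Capacities

*Proof of Theorem 2.* We reduce from counting the satisfying assignments of a CNF formula with at most three literals per clause, which is #P-hard [12]. We may assume that no clause repeats a variable.

Following Stockmeyer and Meyer [11], assign the first primes to the variables, and let $N$ be their product. Forbid the residues $2,\dots,p-1$ modulo each of these primes $p$. For each clause, forbid the residue modulo the product of its primes that encodes its falsifying assignment.

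This gives polynomially many pairs $(a_i,b_i)$, $i\geq1$, with $0\le a_i<b_i$ and $b_i\mid N$. The number $B=\max_i b_i$ is polynomially bounded. By the Chinese remainder theorem, the satisfying assignments correspond to the *good* integers $\xi\in[0,N)$, those with $\xi\not\equiv a_i\pmod{b_i}$ for all $i\geq1$.

*The network.* Put $(a_0,b_0)=(0,1)$, $K=N+1$ and $H_i=KN/b_i$. Let $\gamma_0=B+1$, and $\gamma_i=B-a_i$ for $i\ge1$. There is an arc $(z,t)$ of capacity 1 with $\tau=c=0$. For each $i\ge0$ there is a gadget with the following arcs.

| Arc | Capacity | Transit time | Cost |
|---|---|---|---|
| $(s,v_i)$ | $H_i+K$ | 0 | 0 |
| fast $(v_i,w_i)$ | $H_i$ | 0 | $b_i$ |
| slow $(v_i,w_i)$ | $H_i$ | $b_i$ | 0 |
| $(w_i,t)$ | $H_i$ | 0 | 0 |
| $(v_i,z)$ | 1 | $a_i$ | $\gamma_i$ |

Take any horizon $T\ge N+B$. The fast arcs and the arc $(v_0,z)$ suffice to saturate all arcs into $t$ at all times. Hence the maximum flows are exactly the flows that do so.

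*The cost of a gadget.* Fix a gadget and drop the index $i$. Let $e(\theta)\in[0,1]$ be the flow into $(v,z)$ and $g(\theta)$ the flow into the slow arc, with $g=0$ at negative times. In a maximum flow the fast arc carries $H-g(\theta-b)$ at time $\theta$. The remaining constraints are

$$0\le g(\theta)\le H,\qquad g(\theta)\le g(\theta-b)+K-e(\theta),\qquad g(\theta)=0\ \text{ for }\theta\ge T-b.$$

For given $e$, the cost is minimized by the pointwise largest solution $g$. This solution is

$$g(\theta)=\sum_{\substack{0\le\theta'\le\theta\\ \theta'\equiv\theta\ (\mathrm{mod}\ b)}}\big(K-e(\theta')\big)\ \text{ for }\theta<N,\qquad g(\theta)=H\ \text{ for }N\le\theta<T-b.$$

Both expressions are upper bounds on every solution. They are also feasible. Each sum lies between $0$ and $KN/b=H$. The last sum in each residue class is at least $H-N$, and $K-e(\theta)\ge N$, so the value $H$ can be reached in the next step.

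The minimum cost on the fast arc is therefore

$$\text{const}+\sum_\theta e(\theta)\cdot\max\{0,\ N-b\lfloor\theta/b\rfloor\},$$

where the constant is a sum of arithmetic progressions and is computable in polynomial time.

*The total cost.* Exactly one unit reaches $z$ at each time $\xi$. Taking it from a gadget $i$ with $a_i\le\xi$ adds the cost

$$\omega_i(\xi)=\gamma_i+\max\{0,\ N-b_i\lfloor(\xi-a_i)/b_i\rfloor\}.$$

These choices are independent. Up to a known constant, the optimum is thus $\sum_{\xi=0}^{T-1}\min_{i:a_i\le\xi}\omega_i(\xi)$. For $B\le\xi<N$ we have

$$\omega_0(\xi)=N+B-\xi+1,\qquad\omega_i(\xi)=N+B-\xi+\big((\xi-a_i)\bmod b_i\big)\quad(i\ge1).$$

So the minimum is $N+B-\xi+1$ if $\xi$ is good, and $N+B-\xi$ otherwise.

The $2B$ terms with $\xi<B$ or $N\le\xi<N+B$ can be evaluated directly, and all terms with $\xi\ge N+B$ equal $\min_i\gamma_i$. Hence the optimal cost reveals the number of good integers in $[B,N)$. Those below $B$ can be counted directly.

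Finally, the network is acyclic, and its transit times and costs are at most $B+1$. Subdividing its arcs gives an equivalent network of polynomial size with all transit times and costs in $\{0,1\}$. ∎
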